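# Error bounds for compressive convolution from a single exponential inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compressive convolution estimator of Jayne, Wakin, and Snieder approximates the convolution of two bandlimited signals from independent, uniformly distributed frequency samples. Its maximum error over a bounded time interval obeys an expectation bound when the spectrum of the convolution is square integrable, and a tail bound when that spectrum is bounded. The existing proofs use symmetrization, chaining, and Bernstein's inequality. We derive both bounds, with smaller constants, from one exponential inequality. That inequality follows in a few lines from $1+s\le e^s$ and the fundamental theorem of calculus. The argument is self-contained and never discretizes the time interval.

*Keywords:* Compressive convolution; Random spectral sampling; Uniform error bound; Self-normalized sums

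## 1. Introduction

A convolution of bandlimited signals is an integral over frequency, so it can be estimated by averaging over randomly chosen frequencies. Jayne, Wakin, and Snieder [1] use this observation to reduce the data needed for seismic interferometry. Their main results [1, Theorems 1 and 2] bound the largest error of the estimate over a time interval, in expectation and with high probability.

The proofs in [1] follow the analysis of the compressive matched filter by Eftekhari, Romberg, and Wakin [2]. They introduce an independent copy of the error process and a sequence of random signs, and they invoke two symmetrization lemmas from [2]. The expectation bound then requires a chaining argument, and the tail bound requires chaining combined with Bernstein's inequality. For the details of these steps, [1] refers to [2, Section IV].

Similar tools appear in work on random Fourier features. There, a union bound over a single grid [3] loses a factor $\sqrt{\log M}$, where $M$ is the number of samples. Sriperumbudur and Szabó [4] remove this factor by means of McDiarmid's inequality, symmetrization, and Dudley's entropy bound.

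In this paper, we prove both theorems of [1] without these tools. We exponentiate the error and then integrate its derivative. This reduces the supremum to a computation at one fixed time, which yields both theorems. The constants $1.342$ and $4.07$ of [1] become $0.95$ and $1.28$.

The ingredients have precedents. Bounding a supremum through the time integral of an exponential goes back to Salem and Zygmund [5], who use a derivative inequality for periodic polynomials. Cohen and Cuny [6] extend their method to arbitrary deterministic frequencies, using Abel summation, a maximal inequality for partial sums, and symmetrization. Their constants are much larger than those needed here, but the normalization we use already appears in [6, Theorem 1.1(ii)]. Our fixed-time estimate is an uncentered form of an inequality of Bercu and Touati [7, Lemma B.1], and we prove it with the two quadratics used by Catoni [8, Eq. (2.1)]. Controlling a maximum by integrating a derivative is familiar from Rice's level-crossing formula [9] and Gallagher's proof of the large sieve [10]. Our contribution is the short argument that combines these ideas. It takes none of the cited results as an input.

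Section 2 states the theorems and explains the idea of the proof. Section 3 records a consequence for estimates averaged over several data segments, and Section 4 concludes. The complete proof is in Appendix A.

## 2. Compressive convolution

### 2.1. Setting and main results

We work in the setting of [1]. Let $v(t)$ and $w(t)$ be real signals whose Fourier transforms vanish outside $\Omega=(-\Omega_+)\cup\Omega_+$, where $\Omega_+=[\omega_{lo},\omega_{hi}]$ and $0\le\omega_{lo}<\omega_{hi}<\infty$. Their convolution $x=v*w$ has spectrum $\hat x=\hat v\hat w$. Norms of $\hat x$ are taken over all of $\Omega$. We assume that $\|\hat x\|_2<\infty$, since the bounds are otherwise vacuous. By conjugate symmetry,

$$
x(t)=\frac1\pi\,\mathrm{Re}\int_{\Omega_+}\hat x(\omega)e^{i\omega t}\,d\omega
\qquad\text{and}\qquad
\int_{\Omega_+}|\hat x(\omega)|^2\,d\omega=\frac12\|\hat x\|_2^2 .
\tag{1}
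$$

Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $\Omega_+$. The compressive convolution estimator is

$$
\tilde x(t):=\frac{|\Omega_+|}{\pi M}\,\mathrm{Re}\sum_{k=1}^M\hat v(\omega_k)\hat w(\omega_k)e^{i\omega_kt},
\tag{2}
$$

and (1) shows that $\mathbb E\,\tilde x(t)=x(t)$. Throughout, $T$ is a bounded time interval of length $|T|$, and logarithms are natural. The first theorem concerns the expected maximum error.

**Theorem 1.** *In the setting above,*

$$
\mathbb E\Big[\sup_{t\in T}|\tilde x(t)-x(t)|\Big]\le\frac{2\sqrt2}{\pi}\sqrt{\log(4+|\Omega_+||T|)}\cdot\frac{\sqrt{|\Omega_+|}\,\|\hat x\|_2}{\sqrt M}.
\tag{3}
$$

*In particular, if $|\Omega_+||T|\ge3$, then*

$$
\mathbb E\Big[\sup_{t\in T}|\tilde x(t)-x(t)|\Big]\le0.95\sqrt{\log(2|\Omega_+||T|)}\cdot\frac{\sqrt{|\Omega_+|}\,\|\hat x\|_2}{\sqrt M}.
\tag{4}
$$

Inequality (4) is Theorem 1 of [1] with $0.95$ in place of $1.342$. The second theorem is the corresponding tail bound.

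**Theorem 2.** *Suppose in addition that $\|\hat x\|_\infty<\infty$. Let $0<\delta<1$ and*

$$
U=\frac4\pi\sqrt{\log\frac{8+2|\Omega_+||T|}{\delta}}\cdot\max\left(\frac{\sqrt{|\Omega_+|}\,\|\hat x\|_2}{\sqrt M},\ \sqrt{2\log(2/\delta)}\,\frac{|\Omega_+|\,\|\hat x\|_\infty}{M}\right).
\tag{5}
$$

*Then*

$$
\mathbb P\Big\{\sup_{t\in T}|\tilde x(t)-x(t)|>U\Big\}\le\delta .
\tag{6}
$$

If $|\Omega_+||T|\ge3$, comparing factor by factor gives

$$
U\le1.28\sqrt{\log(12|\Omega_+||T|/\delta)}\cdot\max\left(\frac{\sqrt{|\Omega_+|}\,\|\hat x\|_2}{\sqrt M},\ \sqrt{2\log(4/\delta)}\,\frac{|\Omega_+|\,\|\hat x\|_\infty}{M}\right).
$$

We therefore obtain Theorem 2 of [1] with $1.28$ in place of $4.07$. The remaining cases of that theorem, $\delta\ge1$ and $\|\hat x\|_\infty=\infty$, are trivial.

### 2.2. Insight into the proof

After demodulation, the error is a centered sum of independent sinusoids whose frequencies have magnitude at most $\omega_h=|\Omega_+|/2$. Let $f$ be a multiple of its real or imaginary part. The inequality $s\le e^{s-1}$ gives

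$$
(e^{f})'=f'e^f\le\frac{\omega_h}{e}\,e^{f+f'/\omega_h}.
$$

The function $f+f'/\omega_h$ is the output of a filter with frequency response $1+i\omega/\omega_h$, whose gain on the band is at most $\sqrt2$. It is therefore a sum of the same kind as $f$. One fixed-time exponential bound thus controls both the initial value of $e^f$ and its total increase across $T$. This observation replaces chaining.

A spectrum that is only square integrable need not give finite exponential moments. We compensate by subtracting a multiple of the sampled energy in the exponent. That energy does not depend on $t$, so it passes through the supremum. This step replaces symmetrization.

## 3. Compressive seismic interferometry

In [1, Section 3], a Green's function is estimated from the average $\Gamma_{AB}=\frac1L\sum_{j=1}^Lx_j$ of the cross-correlations of $L$ data segments. The compressive version is $\tilde\Gamma_{AB}=\frac1L\sum_{j=1}^L\tilde x_j$, where each $\tilde x_j$ uses $M$ frequencies $\omega_{j,k}$.

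Regard the $x_j$ as fixed real signals with square-integrable spectra supported on $\Omega$, and suppose that all $LM$ frequencies are independent and uniform on $\Omega_+$. The argument in Appendix A does not need identically distributed terms. Applying (A.7) with the amplitudes $\frac{|\Omega_+|}{\pi LM}\hat x_j(\omega_{j,k})$ gives

$$
\mathbb E\Big[\sup_{t\in T}|\tilde\Gamma_{AB}(t)-\Gamma_{AB}(t)|\Big]\le\frac{2\sqrt2}{\pi}\sqrt{\frac{|\Omega_+|\log(4+|\Omega_+||T|)}{LM}}\,\Big(\frac1L\sum_{j=1}^L\|\hat x_j\|_2^2\Big)^{1/2}.
\tag{7}
$$

This is a counterpart, uniform in time, of the subsampling term in the pointwise variance bound [1, Eq. (24)].

## 4. Conclusion

Both error bounds for compressive convolution follow from Lemma 1 below: the expectation bound by Jensen's inequality, and the tail bound by Markov's inequality. The constants are smaller than those in [1], and the bounds (3) and (6) require no lower bound on the time-bandwidth product.

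## Appendix A. Proofs of Theorems 1 and 2

### A1. Reduction to baseband

Let $\omega_c$ be the midpoint of $\Omega_+$ and let $\omega_h=|\Omega_+|/2$. Define

$$
a_k:=\frac{|\Omega_+|}{\pi M}\hat x(\omega_k),\qquad
\nu_k:=\omega_k-\omega_c,\qquad
\psi(t):=\sum_{k=1}^M\big(a_ke^{i\nu_kt}-\mathbb E[a_ke^{i\nu_kt}]\big).
$$

By (1) and (2), $\tilde x(t)-x(t)=\mathrm{Re}\{e^{i\omega_ct}\psi(t)\}$. It therefore suffices to bound

$$
S:=\sup_{t\in T}|\psi(t)|.
$$

Since $|\nu_k|\le\omega_h$ and $\mathbb E|a_k|<\infty$, the variable $S$ is integrable, $\psi$ is continuously differentiable, and we may differentiate under the expectation. By continuity we may take $T=[t_0,t_1]$. Put

$$
K:=4+|\Omega_+||T|,\qquad V:=\sum_{k=1}^M|a_k|^2,\qquad
\sigma^2:=\mathbb EV=\frac{|\Omega_+|\,\|\hat x\|_2^2}{2\pi^2M},
\tag{A.1}
$$

where the last equality uses (1). We assume that $\sigma>0$, since otherwise $S=0$ almost surely.

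### A2. An exponential inequality

The lemma uses only that the pairs $(a_k,\nu_k)$ are independent, that $|\nu_k|\le\omega_h$, and that $\sigma^2=\mathbb EV$ is finite.

**Lemma 1.** *For every $\lambda>0$,*

$$
\mathbb E\exp\Big(\frac{\lambda S}{\sqrt2}-\lambda^2(V+\sigma^2)\Big)\le K.
\tag{A.2}
$$

*Proof.* For real $y$,

$$
e^{y-y^2/2}\le\frac1{1-y+y^2/2}\le1+y+y^2/2 .
\tag{A.3}
$$

Both quadratics are positive. The first inequality is $1+s\le e^s$ with $s=-y+y^2/2$, and the second holds because the product of the quadratics is $1+y^4/4$.

Hence any real square-integrable $Y$ satisfies $\mathbb Ee^{Y-Y^2/2}\le1+\mathbb EY+\frac12\mathbb EY^2\le e^{\mathbb EY+\frac12\mathbb EY^2}$. For independent such variables $Y_1,\dots,Y_M$, multiplying these bounds gives

$$
\mathbb E\exp\Big(\sum_k(Y_k-\mathbb EY_k)-\frac12\sum_k\big(Y_k^2+\mathbb EY_k^2\big)\Big)\le1 .
\tag{A.4}
$$

Fix $u\in\{\pm1,\pm i\}$, and write $f=f_u:=\lambda\,\mathrm{Re}\{u\psi\}$ and $Q:=\lambda^2(V+\sigma^2)$. For $t\in T$ and $\theta\in\{0,1\}$, take

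$$
Y_k=\lambda\,\mathrm{Re}\big\{u\,a_k(1+i\theta\nu_k/\omega_h)e^{i\nu_kt}\big\}.
$$

Then $\sum_k(Y_k-\mathbb EY_k)=f(t)+\theta f'(t)/\omega_h$ and $Y_k^2\le2\lambda^2|a_k|^2$. So (A.4) gives

$$
\mathbb E\,e^{f(t)-Q}\le1\qquad\text{and}\qquad\mathbb E\,e^{f(t)+f'(t)/\omega_h-Q}\le1 .
\tag{A.5}
$$

Next, $s\le e^{s-1}$ with $s=f'/\omega_h$ gives $(e^f)'\le\frac{\omega_h}{e}e^{f+f'/\omega_h}$. The right side is positive and $\omega_h/e\le|\Omega_+|/4$, so integrating from $t_0$ yields

$$
\sup_{t\in T}e^{f(t)}\le e^{f(t_0)}+\frac{|\Omega_+|}{4}\int_Te^{f(t)+f'(t)/\omega_h}\,dt .
\tag{A.6}
$$

Multiply by $e^{-Q}$, which does not depend on $t$, and take expectations. By Tonelli's theorem and (A.5),

$$
\mathbb E\sup_{t\in T}e^{f_u(t)-Q}\le1+\frac{|\Omega_+||T|}{4}=\frac K4 .
$$

Finally, every complex $z$ satisfies $|z|/\sqrt2\le\max_u\mathrm{Re}\{uz\}$. Thus $e^{\lambda S/\sqrt2}\le\sum_u\sup_{t\in T}e^{f_u(t)}$, and adding the four bounds proves (A.2). $\square$

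### A3. Expectation and tail bounds

*Proof of Theorem 1.* Jensen's inequality applied to (A.2) gives $\lambda\,\mathbb ES/\sqrt2\le2\lambda^2\sigma^2+\log K$. Choosing $\lambda^2=(\log K)/(2\sigma^2)$, we obtain

$$
\mathbb ES\le4\sigma\sqrt{\log K}.
\tag{A.7}
$$

By (A.1), this proves (3). If $n:=|\Omega_+||T|\ge3$, then $K\le\frac76\cdot2n\le(2n)^{1.1}$, because $(7/6)^{10}<6\le2n$. Since $2\sqrt{2.2}/\pi<0.95$, (4) follows. $\square$

*Proof of Theorem 2.* Almost surely $|a_k|\le b:=|\Omega_+|\,\|\hat x\|_\infty/(\pi M)$. By convexity, $e^s\le1+2s$ on $[0,1]$, so

$$
\mathbb E\,e^{V/b^2}\le\prod_k\big(1+2\,\mathbb E|a_k|^2/b^2\big)\le e^{2\sigma^2/b^2}.
\tag{A.8}
$$

Set $m:=\max\big(\sigma,\,b\sqrt{\log(2/\delta)}\big)$, $\ell:=\log(2K/\delta)$, and $\lambda:=\sqrt\ell/(2m)$. By Markov's inequality applied to (A.8) and (A.2), each of the inequalities

$$
V\le2\sigma^2+b^2\log(2/\delta),\qquad\frac{\lambda S}{\sqrt2}\le\lambda^2(V+\sigma^2)+\ell
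$$

fails with probability at most $\delta/2$. When both hold, $V+\sigma^2\le4m^2$, and hence $\lambda S/\sqrt2\le2\ell$. That is, $S\le4\sqrt2\,m\sqrt\ell$. Substituting the values of $\sigma$, $b$, and $K$ shows that the right side equals $U$. $\square$

The proof also covers the complex-valued variant mentioned in [1]. There, $\Omega_+$ is replaced by an arbitrary bounded interval supporting the spectrum, no real part is taken in (2), and $a_k=\frac{|\Omega_+|}{2\pi M}\hat x(\omega_k)$. The error then has modulus $|\psi(t)|$, and $\sigma$ and $b$ are smaller than the expressions above, so both theorems hold as stated.
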